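# Blind Demixing with One Codebook for All Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind demixing recovers $s$ messages of length $N$, sent through unknown $K$-tap channels, from $L$ superimposed samples. Dong, Yang and Shi proved that Riemannian gradient descent with spectral initialization recovers one fixed tuple of signals when $L\gtrsim\mu^2s^2\kappa^4\max\{K,N\}\log^8L$, where $\mu$ is the incoherence and $\kappa$ the condition number. We show that, with probability exponentially close to one, a single Gaussian codebook serves all messages, all $\mu$-incoherent channels of arbitrary powers, and all patterns of $q$ erased subcarriers, provided $L\gtrsim\mu^2(s(K+N)+q)\log(\mathrm e\mu)$. From any initial point, a clipped variable projection algorithm halves the message error at each iteration, down to a constant multiple of the noise. This holds even when the channels are exponentially ill-conditioned. With $\log L$ in place of $\log(\mathrm e\mu)$, a penalized least-squares cost has no spurious second-order critical point for any of these noiseless instances. A trust-region algorithm then converges to the ground truth from every initial point.

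## I. Introduction

Pilot symbols occupy a large part of a short packet. Blind demixing removes them: each user applies a known linear code, and the receiver separates the users without channel state information.

For Gaussian codes, Dong, Yang and Shi [1, Theorem 1] proved that Riemannian gradient descent, started from a spectral estimate, contracts by a factor $1-c/(s\kappa)$ per iteration if
$$L\ge C\mu^2s^2\kappa^4\max\{K,N\}\log^8L .$$
Their theorem fixes the signals before the codebook is drawn, and it assumes that every subcarrier is received. A deployed system keeps one codebook for all messages, and it loses subcarriers to guard bands and interference. Either feature can destroy the local strong convexity on which the proof rests.

This paper gives guarantees that cover both features. The main observation is that the messages remain well conditioned even when the channels do not.

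### A. Related Works

*1) Convex Optimization Approach.* Ahmed, Recht and Romberg [2] analyzed nuclear norm minimization for one user. Ling and Strohmer [3] treated $s$ users with a sample size quadratic in $s$. Jung, Krahmer and Stöger [4] reduced it to $s(K\log K+\mu^2N)\log^3L$, the best published bound for this demixing model that we know. These results concern fixed signals.

*2) Non-Convex Optimization Paradigms.* Regularized gradient descent [6] and Wirtinger flow [7] have guarantees quadratic in $s$, and both papers ask for linear scaling. Random initialization is studied in [8]. Quadratic scaling persists in recent work on related models [9], [10].

For one user, Lee, Li, Junge and Bresler [11] obtained uniform guarantees when both dictionaries are Gaussian and both signals are spectrally flat. In our model the channel subspace is deterministic. Pinilla and Egiazarian [12] exclude spurious stationary points for one fixed user, on a convex set around a spectral estimate.

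Our global landscape argument builds on the quartic incoherence penalty of Ge, Lee and Ma [13] and the Hessian identity of Ge, Jin and Zheng [14].

### B. Contributions

1. We prove efficient and stable message recovery simultaneously for all signals and erasure patterns. The sample size is linear in $s$ and independent of $\kappa$, and the contraction factor is $1/2$.
2. In the same uniform setting, we prove that a smooth cost has a benign global landscape, so that a trust-region method needs no initialization procedure.
3. Both proofs use a self-normalized inequality, Lemma 2(e), in place of restricted strong convexity.

The table compares the guarantees without erasures.

| Result | Order of $L$ | Signals | Start | Convergence |
|---|---|---|---|---|
| [1], [7] | $\mu^2s^2\kappa^4(K+N)\log^8L$ | fixed | spectral | factor $1-c/(s\kappa)$ |
| [4] | $s(K\log K+\mu^2N)\log^3L$ | fixed | – | convex program |
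| Theorem 1 | $\mu^2s(K+N)\log(\mathrm e\mu)$ | all | any | factor $1/2$ |
| Theorem 2 | $\mu^2s(K+N)\log L$ | all | any | eventually quadratic |

Our algorithms differ from the gradient method of [1]. Section II-C shows that the theorem of [1] cannot be made uniform as it stands.

### C. Organization and Notations

Section II gives the model, Section III the algorithms, and Section IV the main results. Section V concludes. The proofs are in the appendices.

The symbol $^*$ denotes the conjugate transpose, and $\langle A,A'\rangle=\operatorname{Tr}(A^*A')$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For tuples $Z=(Z_k)_{k=1}^s$, inner products and squared Frobenius norms are summed over $k$, and $\|Z\|_{\rm op}^2=\sum_k\|Z_k\|^2$.

The vector $v_I$ agrees with $v$ on $I$ and vanishes elsewhere. The projector onto $x^\perp$ is $\Pi(x)$, with $\Pi(0)=I$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change between occurrences.

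## II. System Model and Problem Formulation

### A. System Model

Let $B\in\mathbb C^{L\times K}$ be the first $K$ columns of the unitary DFT matrix, with rows $b_j^*$. The *codebook* consists of independent vectors $c_{kj}\sim\mathcal{CN}(0,I_N)$. The receiver observes
$$y_j=\sum_{k=1}^s b_j^*h_k^\natural x_k^{\natural*}c_{kj}+e_j,\qquad j\in\Gamma,$$
on a known set $\Gamma\subset\{1,\dots,L\}$. We set $y_j=e_j=0$ outside $\Gamma$. Theorem 1 of [1] concerns the case $|\Gamma|=L$, $e=0$.

Fix $\mu\ge1$ and an integer $q\ge0$. An instance is *admissible* if
$$|\Gamma|\ge L-q,\qquad \|Bh_k^\natural\|_\infty\le\frac{\mu}{\sqrt L}\|h_k^\natural\|\quad\text{for all }k.$$
The signals, the set $\Gamma$ and the noise may all depend on the codebook. Throughout,
$$n=s(K+N)+q,\qquad \bar n=n\log(\mathrm eL/n).$$

### B. Demixing of Rank-One Matrices

For a tuple of $K\times N$ matrices, put $(\mathcal A_0Z)_j=\sum_kb_j^*Z_kc_{kj}$ and $\mathcal AZ=(\mathcal A_0Z)_\Gamma$. With $X_k^\natural=h_k^\natural x_k^{\natural*}$, we have
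$$y=\mathcal AX^\natural+e,\qquad (\mathcal A^*v)_k=\sum_{j\in\Gamma}v_jb_jc_{kj}^*.$$
Let $d_k=\|X_k^\natural\|_F$, which may be zero. When all $d_k$ are positive, let $\kappa=\max_kd_k/\min_kd_k$.

A message is identifiable only up to a scalar, so we measure the *message error* by
$$\operatorname{err}(x)^2=\sum_k\|X_k^\natural\Pi(x_k)\|_F^2=\sum_kd_k^2\sin^2\angle(x_k,x_k^\natural).$$

### C. Problem Analysis

Two examples show what a uniform theorem must overcome. In both, $s=1$, $K=N$, $e=0$, $h^\natural=(1,0,\dots,0)^\top$ and $\|x^\natural\|=1$.

*1) Spectral initialization fails for some messages.* Let $q=0$ and $x^\natural=c_1/\|c_1\|$. Then
$$(\mathcal A^*y)x^\natural=L^{-1/2}\sum_j|c_j^*x^\natural|^2b_j .$$
The first term has norm $\|c_1\|^2\sqrt K/L$. The sum of the others has squared norm at most $L^{-1}\sum_{j>1}|c_j^*x^\natural|^4$, whose mean is at most $2$. If $L=o(K^{3/2})$, the norm of the spectral estimate therefore diverges in probability, although $d_1=1$. For this message the bound of [1] fails already at the initial point.

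*2) The channel can be exponentially ill-conditioned.* Consider the $M=q+N-1$ frequencies nearest to zero. Erase $q$ of them, and choose $x^\natural\perp c_j$ on the others. Krahmer and Stöger [5] use a related construction.

The filter $u_i=2^{1-K}\binom{K-1}{i-1}$ has $\|u\|\ge K^{-1/2}$. At frequency $\omega_j\in[-\pi,\pi]$ it satisfies $\sqrt L|b_j^*u|=|\cos(\omega_j/2)|^{K-1}$. The channels $h^\natural$ and $h^\natural+u$ are both admissible with $\mu=2$. Yet their observations differ in norm by at most
$$\exp\big(-(K-1)M^2/L^2\big)\max_j\|c_j\|.$$
When $L\asymp K$, no decoder can therefore estimate the whole channel with a uniform polynomial stability constant.

## III. Optimization Related Ingredients and Algorithms

### A. Clipped Variable Projection

Let $\phi_\tau(a)=a\min\{1,\tau/|a|\}$, with $\phi_\tau(0)=0$, act entrywise. Let $m=\lceil C_1\bar n\rceil$ for an absolute constant $C_1$. The map $\mathcal T$ sets to zero the $m$ entries of largest modulus of a vector. All ties are broken arbitrarily.

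**Algorithm 1.** Start from any unit vectors $x_1^0,\dots,x_s^0$. For $t=0,1,\dots$:

1. Let $h^t$ minimize $\|y-\mathcal A((h_kx_k^{t*})_k)\|$. Set $X_k^t=h_k^tx_k^{t*}$ and $r=y-\mathcal AX^t$.
2. Set $\hat h_k=B^*\mathcal T(Bh_k^t)$ and $\tau=\|r\|/\sqrt m$.
3. Let $x_k^{t+1}$ be a leading unit right singular vector of
$$Y_k=\hat h_kx_k^{t*}+(\mathcal A^*\phi_\tau(r))_k\,\Pi(x_k^t).$$

The algorithm combines variable projection [15], rank-one thresholding [16], gradient truncation [17], and a flattening step in the spirit of [11].

### B. Riemannian Trust-Region Algorithm

Write $w_k=(h_k,x_k)\in\mathbb C^{K+N}$. Let $p=2\lceil\log_2L\rceil$, $\lambda=C_2n$ and $\theta=c_2/\sqrt{p\lambda}$, for absolute constants $C_2,c_2$. Define
$$\rho(h)=\|Bh\|_p-4\theta\|h\|,\qquad R(h)=\lambda^2\max\{\rho(h),0\}^4,\qquad \beta_k=\|h_k\|^2-\|x_k\|^2,$$
and
$$F(w)=\|\mathcal A((h_kx_k^*)_k)-y\|^2+\sum_k\Big(\tfrac14\beta_k^2+R(h_k)\Big).$$
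The penalty $R$ is $C^3$ away from zero and homogeneous of degree four, so it is $C^3$ everywhere. Homogeneity lets it treat weak and strong users alike.

The cost is invariant under a phase rotation of each $w_k$. We use the quotient geometry of [1], with metric $\operatorname{Re}\langle\cdot,\cdot\rangle$, retraction $w+\xi$, and horizontal space
$$\mathcal H_w=\{\xi:\operatorname{Im}\langle w_k,\xi_k\rangle=0\text{ for all }k\}.$$
The Riemannian gradient is the Euclidean gradient $\nabla F$, which is horizontal. The Riemannian Hessian is the restriction of $\mathrm D^2F$ to $\mathcal H_w$. We keep these definitions when some $w_k=0$, and put
$$\nu(w)=\max\{-\mathrm D^2F(w)[\xi,\xi]:\xi\in\mathcal H_w,\ \|\xi\|\le1\}.$$
A point is *second-order critical* if $\nabla F(w)=0$ and $\nu(w)=0$.

**Algorithm 2.** Start from any $w$, with radius $\varrho=1$. While $w$ is not second-order critical:

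1. Let $\xi$ minimize $\mathcal Q(\xi)=\mathrm DF(w)[\xi]+\frac12\mathrm D^2F(w)[\xi,\xi]$ over $\xi\in\mathcal H_w$ with $\|\xi\|\le\varrho$.
2. If $F(w+\xi)-F(w)\le\mathcal Q(\xi)/4$, replace $(w,\varrho)$ by $(w+\xi,\min\{2\varrho,1\})$. Otherwise halve $\varrho$.

### C. Computational Complexity Analysis

An iteration of Algorithm 1 solves one $L\times sK$ linear least-squares problem and computes $s$ singular vectors. It takes $O(sKL(sK+N))$ arithmetic operations besides the singular value decompositions, which is more than a gradient step of [1]. Algorithm 2 solves one standard trust-region subproblem per iteration. Neither algorithm uses $\mu$, the powers or the noise level. We assume exact arithmetic.

## IV. Main Results

The following statements hold for suitable absolute constants $C_1,C_2,c_2$ in the algorithms.

**Theorem 1.** *Suppose $L\ge C\mu^2n\log(\mathrm e\mu)$. With probability at least $1-\mathrm e^{-n}$ over the codebook, the following holds for every admissible instance and every initial point. The iterates of Algorithm 1 satisfy*
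$$\operatorname{err}(x^{t+1})\le\tfrac12\operatorname{err}(x^t)+C\|e\|,$$
*and hence $\operatorname{err}(x^t)\le\varepsilon_t:=2^{-t}\|X^\natural\|_F+C\|e\|$.*

*For each $t$ there is also a set $J_t$ of at most $m$ subcarriers such that*
$$\sum_{j\notin J_t}\sum_k\|b_j^*(X_k^t-X_k^\natural)\|^2\le C\varepsilon_t^2 .$$
*If $e=0$, then $X^t\to X^\natural$.*

*Proof.* See Appendix B. ∎

For bounded $\mu$, the theorem needs only a constant multiple of the number of unknowns. It also tolerates the adversarial erasure of a constant fraction of the subcarriers.

In the setting of [1] we can bound the distance used there. With $\|h_k^\natural\|=\|x_k^\natural\|$, it is
$$\operatorname{dist}_t^2=\sum_k\min_{\psi\ne0}\frac{\|h_k^t/\bar\psi-h_k^\natural\|^2+\|\psi x_k^t-x_k^\natural\|^2}{2d_k}.$$

**Corollary 1.** *In Theorem 1, let $q=0$ and $e=0$, and fix signals with all $d_k>0$ before drawing the codebook. With probability at least $1-\mathrm e^{-n}-sK\mathrm e^{-L/(64sK)}$,*
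$$\operatorname{dist}_t\le C\kappa\sqrt s\,2^{-t}\qquad\text{for all }t\ge C\log(2s\kappa K).$$

*Proof.* See Appendix B. ∎

Thus $L\gtrsim\mu^2s(K+N)\log(\mathrm e\mu)+sK\log L$ samples give accuracy $\varepsilon$ in $O(\log(2s\kappa K/\varepsilon))$ iterations. The iteration bound of [1] is $O(s\kappa\log(1/\varepsilon))$.

For the second theorem, let $\Lambda(w)$ be the Euclidean distance from $w$ to the set of balanced solutions
$$\mathcal W^\natural=\{w:h_kx_k^*=X_k^\natural,\ \|h_k\|=\|x_k\|\text{ for all }k\}.$$

**Theorem 2.** *Suppose $L\ge C\mu^2n\log L$. With probability at least $1-\mathrm e^{-n}$ over the codebook, every admissible instance and every $w$ satisfy*
$$F(w)+\operatorname{err}(x)^2\le C\big(\Lambda(w)\|\nabla F(w)\|+\Lambda(w)^2\nu(w)+\|e\|^2\big).\tag{1}$$
*In particular, every second-order critical point has $\operatorname{err}(x)\le C\|e\|$.*

*If $e=0$, the second-order critical points are exactly the points of $\mathcal W^\natural$, and Algorithm 2 converges to $\mathcal W^\natural$ from every initial point. If also all $d_k>0$, the convergence is eventually quadratic.*

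*Proof.* See Appendix C. ∎

The onset and the constant of the quadratic phase may depend on the instance. We claim a dimension-free rate only for Algorithm 1.

## V. Conclusion and Future Work

One Gaussian codebook supports stable blind decoding of all messages, with a sample size linear in the number of users and independent of their powers. Neither a good initial point nor a well-conditioned channel estimation problem is needed. We have not optimized the constants or the dependence on $\mu$, and we report no simulations. Uniform guarantees for Hadamard-type codes and for gross errors at unknown positions are not addressed here.

## Appendix A. Uniform Properties of the Codebook

We use three standard tools.

**(T1)** Warren's bound, in the form given in [19]: $M\ge v$ real polynomials of degree at most $d$ in $v$ variables realize at most $(8\mathrm edM/v)^v$ sign vectors in $\{-,0,+\}^M$.

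**(T2)** If a family of index sets has VC dimension at most $v\ge1$, and the $\epsilon_j$ are independent random signs, then $\mathbb E\sup_I|\sum_{j\in I}\epsilon_jz_j|\le C\sqrt v\|z\|$. This is Dudley's inequality with the VC covering bound for the measure $|z_j|^2/\|z\|^2$ [20, Theorems 8.1.3 and 8.3.18].

**(T3)** Each of the following holds with probability at least $1-\mathrm e^{-20n}$ [20, Theorems 5.2.2 and 2.8.1].

- An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by at most $C\ell\sqrt n$.
- A sum of independent centered variables with subexponential norms at most $\alpha_j$ has modulus at most $C(\sqrt n\|\alpha\|+n\|\alpha\|_\infty)$.

Let $\mathcal Z$ be the set of tuples whose blocks have rank at most two. Put $\sigma_j(Z)^2=\sum_k\|b_j^*Z_k\|^2$, so that $\sum_j\sigma_j(Z)^2=\|Z\|_F^2$. For fixed $Z$, we have $(\mathcal A_0Z)_j=\sigma_j(Z)g_j$ with independent $g_j\sim\mathcal{CN}(0,1)$.

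For $\lambda\ge0$, define
$$\|Z\|_\diamond^2=\sum_k\Big(\|Z_k\|_F^2+\lambda\max_j\|b_j^*Z_k\|^2\Big).$$
We use the same notation for one matrix or one vector in $\mathbb C^K$. Then $\|uv^*\|_\diamond=\|u\|_\diamond\|v\|$.

**Lemma 1.** *There is a set $\mathcal N_\lambda\subset\{Z\in\mathcal Z:\|Z\|_\diamond\le1\}$ of size at most $\mathrm e^{8n}$ such that every seminorm $\psi$ on tuples satisfies*
$$\psi(Z)\le4\|Z\|_\diamond\max_{\mathcal N_\lambda}\psi\qquad(Z\in\mathcal Z).$$

*Proof.* Multiplying the blocks on the right by rank-one projectors writes $Z$ as a sum of two tuples with blocks of rank at most one. Each has norm at most $\|Z\|_\diamond$.

Such tuples of norm at most one are the values of the real-trilinear map $(a,u,v)\mapsto(a_ku_kv_k^*)_k$ on the three unit balls
$$\|a\|\le1,\qquad\max_k\|u_k\|_\diamond\le1,\qquad\max_k\|v_k\|\le1.$$
Take a $1/6$-net of each ball in its own norm, and let $\mathcal N_\lambda$ be the image of their product. Its size is at most $13^{2s(1+K+N)}\le\mathrm e^{8n}$. Replacing one argument at a time gives $\sup\psi\le\max_{\mathcal N_\lambda}\psi+\frac12\sup\psi$, where the supremum is over the image of the balls. ∎

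**Lemma 2.** *There is an absolute constant $C_0\ge1$, and for each $\delta\in(0,1)$ a constant $C_\delta$, with the following property. Let $L\ge n$ and $\lambda=C_\delta n$. With probability at least $1-\mathrm e^{-n}$, the following hold for all $|\Gamma|\ge L-q$, $E,Z\in\mathcal Z$, $v\in\mathbb C^L$ and $\tau>0$.*

**(a)** $\|\mathcal A^*v\|_{\rm op}\le C_0(\|v\|+\sqrt n\|v\|_\infty)$.

**(b)** *There is a diagonal matrix $\Omega$, with $0\le1-\Omega_{jj}\le2\min\{1,\sigma_j(E)/\tau\}$, such that*
$$\|\mathcal A^*\phi_\tau(\mathcal AE)-(B^*\Omega BE_k)_k\|_{\rm op}\le C_0\tau\sqrt n.$$

**(c)** $\sum_j\min\{\sigma_j(E)^2,\tau^2\}\le C_0(\|\mathcal AE\|^2+\tau^2\bar n)$.

**(d)** $|\langle\mathcal AE,\mathcal AZ\rangle-\langle E,Z\rangle|\le\delta\|E\|_\diamond\|Z\|_\diamond$.

**(e)** *If $Z_kE_k^*=0$ for all $k$, then $|\langle\mathcal AE,\mathcal AZ\rangle|\le\delta\|\mathcal AE\|\,\|Z\|_\diamond$.*

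The point of (e) is that its right side involves $\|\mathcal AE\|$, which can be exponentially smaller than $\|E\|_F$.

*Proof.* **Counting patterns.** Let $H\subset\mathbb C$ be either $\{|a|>1\}$ or, for some $0<t<1$,
$$H_t=\{a:\operatorname{Re}\phi_1(a)>t\}=\{a:\operatorname{Re}a>t,\ (\operatorname{Re}a)^2>t^2|a|^2\}.$$
The set $\mathcal Z$ has a quadratic parametrization by $4n$ real variables. For a linear functional $\ell$, the event $\ell(E)\in H$ is thus decided by at most two polynomials of degree at most four.

Apply (T1), padding the list of polynomials. Any $M\ge n$ linear functionals then generate at most
$$(32\mathrm eM/n)^{4n}\tag{2}$$
sets $\{j:\ell_j(E)\in H\}$ as $E$ ranges over $\mathcal Z$. These families of sets therefore have VC dimension at most $Cn$.

**Part (a).** Consider the seminorm
$$\psi(Z)=\sup\{|\langle v,\mathcal A_0Z\rangle|:\|v\|\le1,\ \|v\|_\infty\le n^{-1/2}\}.$$
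For $Z\in\mathcal N_0$, its mean is at most one, and it is $n^{-1/2}$-Lipschitz in $(g_j)$. By (T3) and Lemma 1, $\psi(Z)\le C\|Z\|_F$ on $\mathcal Z$. Duality gives (a) for $\mathcal A_0$. The general case follows from $\mathcal A^*v=\mathcal A_0^*v_\Gamma$.

**Part (b).** By scaling $E$, assume $\tau=1$. Write $a=\mathcal A_0E$ and $z=\mathcal A_0Z$. For $g\sim\mathcal{CN}(0,1)$, set
$$\Omega_{jj}=\mathbb E\big[|g|^2\min\{1,1/(\sigma_j(E)|g|)\}\big].$$
Then $0\le1-\Omega_{jj}\le\min\{1,\sigma_j(E)\mathbb E|g|^3\}$, and $\mathbb E|g|^3\le2$.

Gaussian regression of $z_j$ on $a_j$ gives $\mathbb E[\overline{\phi_1(a_j)}z_j]=\Omega_{jj}\mathbb E[\bar a_jz_j]$. Hence
$$\mathbb E\langle\phi_1(a),z\rangle=\sum_k\langle B^*\Omega BE_k,Z_k\rangle.$$

Fix $Z\in\mathcal N_0$ and consider the seminorm
$$\psi(Z)=\sup_{E\in\mathcal Z}\big|\langle\phi_1(a),z\rangle-\mathbb E\langle\phi_1(a),z\rangle\big|.$$
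The positive and negative parts of $\operatorname{Re}\phi_1(a_j)$ and $\operatorname{Im}\phi_1(a_j)$ have the form $\int_0^1\mathbf 1\{\zeta a_j\in H_t\}\,dt$, with $\zeta\in\{\pm1,\pm i\}$. Symmetrize, and apply (T2) conditionally on the codebook. This yields
$$\mathbb E\psi(Z)\le C\sqrt n\,\mathbb E\|z\|\le C\sqrt n.$$

For the deviation we use the martingale argument of [21]. Resampling the block $(c_{kj})_k$ changes $\psi(Z)$ by at most $|z_j|+|z_j'|$. The $j$th Doob difference is therefore bounded in modulus by $\sigma_j(Z)(|g_j|+1)$, where $g_j$ is independent of the earlier blocks. Its conditional moment generating function at $t$ is at most $\exp(Ct^2\sigma_j(Z)^2)$.

Since $\sum_j\sigma_j(Z)^2\le1$, we get $\psi(Z)\le C\sqrt n$ with probability at least $1-\mathrm e^{-20n}$. Lemma 1 and duality prove (b) for $\mathcal A_0$. Erasures remove at most $n$ entries of modulus at most one from $\phi_1(a)$. By (a), their contribution is at most $C\sqrt n$.

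**Part (c).** We use the Vapnik–Chervonenkis double-sample argument. Let $\chi(E)=\#\{j:|(\mathcal A_0E)_j|>1\}$ and $M=C\bar n\ge8$. Suppose that some $E$ satisfies $\mathbb E\chi(E)>8\chi(E)+M$.

For an independent codebook, Chebyshev's inequality gives $\chi'(E)\ge\frac12\mathbb E\chi(E)$ with probability at least $1/2$. In that case
$$\chi'-\chi\ge\tfrac35(\chi'+\chi),\qquad\chi'+\chi\ge M/2.$$
Swap the $j$th blocks of the two codebooks independently at random. This preserves their joint law and the sum $\chi+\chi'$. For each pattern of the $2L$ indicators, Hoeffding's inequality bounds the probability of the last display by $\mathrm e^{-9M/100}$. By (2), our supposition has probability at most
$$2(64\mathrm eL/n)^{4n}\mathrm e^{-9M/100}\le\mathrm e^{-4n}.$$

Outside this event, rescale $E$ and allow for at most $n$ erasures. For all $E$ and $t>0$,
$$\sum_j\mathbb P\big(\sigma_j(E)^2|g|^2>t\big)\le8\,\#\{j:|(\mathcal AE)_j|^2>t\}+C\bar n.$$
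Integrate over $0<t<\tau^2$, and use $\mathbb E\min\{\sigma^2|g|^2,\tau^2\}\ge\mathrm e^{-1}\min\{\sigma^2,\tau^2\}$. This proves (c). Parts (a)–(c) fix $C_0$ independently of $\delta$.

**Part (d).** Put $m_0=\lceil8C_0^2n/\delta^2\rceil$. For $Z\in\mathcal N_\lambda$, we have $\sigma_j(Z)\le\lambda^{-1/2}$ and $\mathbb E\|\mathcal A_0Z\|_4^4\le2/\lambda$.

The seminorm $\max_{|I|\le m_0}\|(\mathcal A_0Z)_I\|$ thus has mean at most $(2m_0/\lambda)^{1/4}$, and it is $\lambda^{-1/2}$-Lipschitz in $(g_j)$. For large $C_\delta$, (T3) and Lemma 1 give
$$\max_{|I|\le m_0}\|(\mathcal A_0Z)_I\|\le\tfrac\delta2\|Z\|_\diamond\qquad(Z\in\mathcal Z).\tag{3}$$

For $E,Z\in\mathcal N_\lambda$, apply (T3) with $\alpha_j=C\sigma_j(E)\sigma_j(Z)$. It gives
$$|\langle\mathcal A_0E,\mathcal A_0Z\rangle-\langle E,Z\rangle|\le C\big(\sqrt{n/\lambda}+n/\lambda\big)\le\delta/32.$$
Lemma 1, applied in each argument, proves (d) for $\mathcal A_0$ with constant $\delta/2$. By (3), erasures add at most $\delta^2/4$ to this constant.

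**Part (e).** Assume $a=\mathcal AE\ne0$, and take $\tau=\|a\|/\sqrt{m_0}$. The hypothesis gives $\langle B^*\Omega BE_k,Z_k\rangle=0$. Since the blocks of $Z$ have rank at most two, (b) yields
$$|\langle\phi_\tau(a),\mathcal AZ\rangle|\le\sqrt2C_0\tau\sqrt n\|Z\|_F\le\tfrac\delta2\|a\|\|Z\|_\diamond.$$
The remainder $a-\phi_\tau(a)$ has at most $m_0$ nonzero entries and norm at most $\|a\|$. By (3), it contributes at most the same amount.

We used four union bounds, each over at most $\mathrm e^{16n}$ events, together with the event in (c). The total failure probability is at most $5\mathrm e^{-4n}\le\mathrm e^{-n}$. ∎

**Lemma 3.** *Suppose Lemma 2(c) holds and $L\ge2C_0\bar n+K$. For every $E\in\mathcal Z$ there is a set $J$ with*
$$|J|\le2C_0\bar n,\qquad\sum_{j\notin J}\sigma_j(E)^2\le2C_0\|\mathcal AE\|^2.$$
*Moreover, $\mathcal AE=0$ implies $E=0$.*

*Proof.* If $\mathcal AE\ne0$, take $\tau^2=\|\mathcal AE\|^2/\bar n$ and $J=\{j:\sigma_j(E)>\tau\}$ in (c).

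If $\mathcal AE=0$, divide (c) by $\tau^2$ and let $\tau\to0$. At most $C_0\bar n$ of the $\sigma_j(E)$ are nonzero, so at least $K$ vanish. Any $K$ rows of $B$ form an invertible Vandermonde matrix, and therefore $E=0$. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

### Proof of Theorem 1

Let $\delta\le1/2$ be a small absolute constant, fixed in Step 3. Take $C_1\ge\max\{C_\delta,2C_0,\delta^{-2}\}$, so that $\lambda=C_\delta n\le m$ and $\sqrt{n/m}\le\delta$.

The function $\log(\mathrm et)/t$ decreases for $t\ge1$. Hence $L\ge C\mu^2n\log(\mathrm e\mu)$ implies $\mu^2\bar n/L\le(3+\log C)/C$. We may therefore assume
$$\mu\sqrt{m/L}\le\delta.$$
Work on the event of Lemma 2, where Lemma 3 also applies. In Steps 1–3, the constants $C$ do not depend on $\delta$.

Drop the iteration index, and set
$$\tilde h_k=X_k^\natural x_k,\qquad u_k=h_k-\tilde h_k,\qquad U_k=u_kx_k^*,\qquad P_k=X_k^\natural\Pi(x_k).$$
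Then $E:=X^\natural-X=P-U$ belongs to $\mathcal Z$, and $D:=\operatorname{err}(x)=\|P\|_F$. Incoherence gives $\|P\|_\diamond\le2D$, so $\|\mathcal AP\|\le2D$ by Lemma 2(d).

The residual $r=\mathcal AP+e-\mathcal AU$ is orthogonal to $\mathcal AU$ by the normal equations. Thus $\|\mathcal AU\|^2=\langle\mathcal AU,\mathcal AP+e\rangle$. Since $P_kU_k^*=0$, Lemma 2(e) applies, and we obtain
$$\|r\|\le2D+\|e\|,\qquad\|\mathcal AU\|\le2\delta D+\|e\|.\tag{4}$$

**Step 1: the trimmed channel.** Apply Lemma 3 to $U$. It gives a set $J$ with $|J|\le m$ such that the numbers $\alpha_k=\|(Bu_k)_{J^c}\|$ satisfy
$$\|\alpha\|\le C(\delta D+\|e\|).\tag{5}$$

Fix $k$, and write $f=Bh_k$ and $\tilde f=B\tilde h_k$. Any $m$ entries of $\tilde f$ have norm at most $\delta d_k$. Let $I$ be the set removed by $\mathcal T$. Since $|I\setminus J|\ge|J\setminus I|$ and $I$ holds the largest entries of $f$,
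$$\|f_{J\setminus I}\|\le\|f_{I\setminus J}\|\le\alpha_k+\delta d_k.$$
Now use the decomposition
$$\mathcal Tf-\tilde f=(f-\tilde f)_{(I\cup J)^c}+f_{J\setminus I}-\tilde f_{I\cup J}.$$
Multiplying by $B^*$ gives
$$\|\hat h_k-\tilde h_k\|\le2\alpha_k+3\delta d_k.\tag{6}$$

**Step 2: the clipped gradient.** Put $G_k=(\mathcal A^*\phi_\tau(r))_k\Pi(x_k)-P_k$. We claim that
$$\|G\|_{\rm op}\le C(\delta D+\|e\|).\tag{7}$$
Let $\tau'=(\|r\|+\|e\|)/\sqrt m$. If $\tau'=0$, then $E=0$ by Lemma 3, and so $G=0$.

Otherwise let $v=\phi_\tau(r)-\phi_{\tau'}(\mathcal AE)$. Clipping is $1$-Lipschitz and $r=\mathcal AE+e$, so $\|\phi_{\tau'}(r)-\phi_{\tau'}(\mathcal AE)\|\le\|e\|$. The vectors $\phi_\tau(r)$ and $\phi_{\tau'}(r)$ differ in at most $m$ entries, each by at most $\|e\|/\sqrt m$. Hence $\|v\|\le2\|e\|$ and $\|v\|_\infty\le2\tau'$.

Lemma 2(a), Lemma 2(b) at level $\tau'$, and (4) give
$$\|\mathcal A^*\phi_\tau(r)-(B^*\Omega BE_k)_k\|_{\rm op}\le C(\tau'\sqrt n+\|e\|)\le C(\delta D+\|e\|).$$
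Since $\|\mathcal AE\|\le\tau'\sqrt m$, Lemma 2(c) gives $\sum_j(1-\Omega_{jj})^2\le Cm$. Consequently,
$$\|B^*\Omega BP_k-P_k\|\le C\sqrt m\max_j\|b_j^*P_k\|\le C\delta\|P_k\|_F.$$
As $E_k\Pi(x_k)=P_k$, the last two displays prove (7).

**Step 3: the singular vector.** We have
$$Y_k=X_k^\natural+(\hat h_k-\tilde h_k)x_k^*+G_k.$$
Suppose $d_k>0$. Let $\vartheta_k$ and $\vartheta_k^+$ be the sines of the angles from $x_k^\natural$ to the current and next iterates. The next iterate, multiplied by $\|Y_k\|$, is the image of a unit vector under $Y_k^*$. Therefore
$$\|Y_k\|\vartheta_k^+\le\|Y_k\Pi(x_k^\natural)\|\le\|\hat h_k-\tilde h_k\|\vartheta_k+\|G_k\|.$$
Also $d_k\le\|Y_k\|+\|\hat h_k-\tilde h_k\|+\|G_k\|$. Together with (6), these bounds give
$$d_k\vartheta_k^+\le3\delta d_k(\vartheta_k+\vartheta_k^+)+4\alpha_k+2\|G_k\|.$$
Take Euclidean norms over $k$, and use (5) and (7). The next error $D^+$ satisfies $D^+\le C\delta(D+D^+)+C\|e\|$. For small $\delta$ this is the asserted contraction. The bound by $\varepsilon_t$ follows from $\operatorname{err}(x^0)\le\|X^\natural\|_F$.

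Finally, $\|\mathcal AE\|\le2D+2\|e\|$ by (4), so Lemma 3 supplies $J_t$. The same lemma shows that $\|\mathcal AZ\|$ has a positive minimum on the compact set $\{Z\in\mathcal Z:\|Z\|_F=1\}$. Hence $X^t\to X^\natural$ when $e=0$. ∎

### Proof of Corollary 1

Let $z_k=x_k^\natural/\|x_k^\natural\|$ and $\gamma_j=(c_{kj}^*z_k)_k\sim\mathcal{CN}(0,I_s)$. The matrices
$$\mathbf 1\{\|\gamma_j\|^2\le4s\}\,\gamma_j\gamma_j^*\otimes b_jb_j^*$$
are independent and positive semidefinite, with norm at most $4sK/L$. By unitary invariance and $\mathbb E\|\gamma_j\|^4=s(s+1)$, their expected sum is at least $I/2$.

The matrix Chernoff bound [22] states the following for such matrices in dimension $d$, with norms at most $b$ and expected sum at least $aI$. The smallest eigenvalue of the sum is at least $a/2$, except with probability $d\,\mathrm e^{-a/(8b)}$. Thus, except with probability $sK\mathrm e^{-L/(64sK)}$,
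$$\|\mathcal A((v_kz_k^*)_k)\|^2\ge\tfrac14\sum_k\|v_k\|^2\qquad\text{for all }v_k\in\mathbb C^K.\tag{8}$$

Keep the notation of the preceding proof, and put $V_k=E_k\Pi(z_k)=-h_k(\Pi(z_k)x_k)^*$. Since $\lambda\le L$ and $\|b_j\|^2=K/L$, we have $\|h_k\|_\diamond\le2d_k+\sqrt{2K}\|u_k\|$. Also $\|u_k\|\le\|E_k\|_F$. With $d_{\min}=\min_kd_k$, it follows that
$$\|V\|_\diamond\le2D+\sqrt{2K}\,(D/d_{\min})\|E\|_F.$$
Apply (8) to $E-V$ and Lemma 2(d) to $V$. This gives
$$\|E\|_F\le2\|\mathcal AE\|+5\|V\|_\diamond\le14D+5\sqrt{2K}\,(D/d_{\min})\|E\|_F.$$
Since $D/d_{\min}\le\kappa\sqrt s\,2^{-t}$, we get $\|E\|_F\le28D$ for the stated values of $t$.

For each user, choose $|\psi|=\sqrt{d_k}$ with $\langle\psi x_k,x_k^\natural\rangle\ge0$. Then $\|\psi x_k-x_k^\natural\|\le\sqrt2\|E_k\|_F/\sqrt{d_k}$. The identity
$$(h_k/\bar\psi-h_k^\natural)(\psi x_k)^*=h_k^\natural(x_k^\natural-\psi x_k)^*-E_k$$
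gives $\|h_k/\bar\psi-h_k^\natural\|\le3\|E_k\|_F/\sqrt{d_k}$. Therefore $\operatorname{dist}_t\le C\|E\|_F/d_{\min}\le C\kappa\sqrt s\,2^{-t}$. ∎

## Appendix C. Proof of Theorem 2

We first choose a small absolute constant $\epsilon$, and then a much smaller $\delta$. Once $\epsilon$ is fixed in Step 1, the constants $C$ may depend on it, but not on $\delta$.

Set $C_2=C_\delta$ and $c_2=\delta$, so that $\theta\sqrt{p\lambda}=\delta$. The sample size assumption ensures $\mu/\sqrt L\le\theta$ and the hypothesis of Lemma 3. Work on the event of Lemma 2. Since $\|v\|_\infty\le\|v\|_p\le2\|v\|_\infty$ on $\mathbb C^L$,
$$\|Bh_k^\natural\|_p\le2\theta\|h_k^\natural\|,\qquad R(h_k^\natural)=0,\qquad\|h\|_\diamond\le5\|h\|+R(h)^{1/4}.\tag{9}$$

Fix $w$, and let $w^\natural$ be a nearest point of $\mathcal W^\natural$. Then $\langle w_k,w_k^\natural\rangle\ge0$, so $\Delta_k=w_k-w_k^\natural=(\Delta_k^h,\Delta_k^x)$ is horizontal. Put $E_k=h_kx_k^*-X_k^\natural$ and $R_k=R(h_k)$.

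Call user $k$ *near* if $\|\Delta_k\|+R_k^{1/4}<\epsilon\sqrt{d_k}$, and *far* otherwise. We use first-order information for near users and second-order information for far users.

### Step 1: near users

Drop the index $k$, and define
$$\gamma=\frac{x^{\natural*}x}{\|x\|^2},\qquad\tilde h=\gamma h^\natural,\qquad u=h-\tilde h,\qquad v=\frac{x^\natural}{\bar\gamma}-x,\qquad\zeta=\frac{\beta-2\operatorname{Re}\langle h,u\rangle}{2\|w\|^2}.$$
Then $v\perp x$. The quantities $\|u\|$, $\|v\|$, $\sqrt d\,|\gamma-1|$ and $\sqrt d\,|\zeta|$ are at most an absolute constant times $\|\Delta\|$. Fix $\epsilon$ so small that
$$\|u\|\le\tfrac12\|\tilde h\|,\qquad|\gamma-1|\le\tfrac12,\qquad|\zeta|\le\tfrac12,\qquad\operatorname{Re}\langle h,\tilde h\rangle\ge\tfrac12\|h\|\|\tilde h\|.$$

Set $U=ux^*$, $P=\tilde hv^*=X^\natural\Pi(x)$ and $Q=uv^*$. Then $E=U-P$. By (9),
$$\|Q\|_F\le\tfrac12\|P\|_F,\qquad\|P\|_\diamond+\|Q\|_\diamond\le C\|P\|_F.\tag{10}$$

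Consider the direction $\xi=(u+\zeta h,\,-v-\zeta x)$, whose norm is at most $C\|\Delta\|$. Along $\xi$, the derivative of $hx^*$ is $U-P-Q$, and the derivative of $\beta$ is $\beta$.

For the penalty, (9) gives
$$\mathrm D\rho(h)[\tilde h]\le\|B\tilde h\|_p-2\theta\|\tilde h\|\le0.$$
Euler's identity $\mathrm D\rho(h)[h]=\rho(h)$ then yields
$$\mathrm DR(h)[u+\zeta h]\ge4(1+\zeta)R(h)\ge2R(h).\tag{11}$$
For far users we set $U_k=P_k=Q_k=0$ and $\xi_k=0$.

### Step 2: far users

Again drop the index, and put $\Phi=\|E\|_F^2+\beta^2/4+R(h)$. Write $a=\|w\|^2$, $a'=2d$ and $b=\langle w,w^\natural\rangle\ge0$. Expansion gives
$$4\|E\|_F^2+\beta^2=a^2+a'^2-8\operatorname{Re}\big(\langle h,h^\natural\rangle\overline{\langle x,x^\natural\rangle}\big)\ge a^2+a'^2-2b^2.$$
Twice the right side is at least $(a+a')^2-4b^2\ge(a+a'-2b)^2=\|\Delta\|^4$. We obtain the following rank-one form of an inequality in [14]:
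$$\|\Delta\|^4\le8\big(\|E\|_F^2+\beta^2/4\big).\tag{12}$$

Set $W=E$ and $T=\Delta^h\Delta^{x*}$ for far users, and $W=T=0$ for near users. For a far user, (12) implies $\sqrt d\le C\Phi^{1/4}$. With (9), this gives
$$\|h\|_\diamond+\|h^\natural\|_\diamond+\|x\|+\|x^\natural\|\le C\Phi^{1/4},\qquad\|W\|_\diamond+\|T\|_\diamond\le C\Phi^{1/2}.\tag{13}$$

Let $\Delta^{\rm far}$ agree with $\Delta_k$ on far users and vanish on near users. For a function $\psi$, write
$$\mathcal L\psi=\tfrac12\mathrm D^2\psi[\Delta^{\rm far},\Delta^{\rm far}]-2\,\mathrm D\psi[\Delta^{\rm far}].$$
Since $R$ is homogeneous of degree four and $\Delta^h=h-h^\natural$,
$$\mathcal LR=-2R-\mathrm DR[h^\natural]+\tfrac12\mathrm D^2R[h^\natural,h^\natural].$$
All terms vanish if $\rho(h)\le0$. Otherwise, (9), Hölder's inequality and convexity of the Euclidean norm give
$$|\mathrm D\rho[h^\natural]|\le6\theta\sqrt d,\qquad\mathrm D^2\rho[h^\natural,h^\natural]\le\frac{(p-1)\|Bh^\natural\|_p^2}{\|Bh\|_p}\le\frac{4p\theta^2d}{\rho(h)}.$$
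Hence $|\mathrm DR[h^\natural]|\le C\delta R^{3/4}\sqrt d$ and $\mathrm D^2R[h^\natural,h^\natural]\le C\delta^2R^{1/2}d$. In all cases,
$$\mathcal LR\le-2R+C\delta\Phi.\tag{14}$$

### Step 3: combining the users

Define
$$S^2=\|\mathcal AU\|^2+\|P\|_F^2+\|W\|_F^2+\sum_k(\beta_k^2/4+R_k).$$
The channel error of the near users enters only through $\|\mathcal AU\|$.

Let $Z,Z'\in\{P,Q,W,T\}$. By (10) and (13), $\|Z\|_\diamond\le CS$. Also $Z_kU_k^*=0$ for every $k$. Lemma 2(d) and (e) therefore give
$$|\langle\mathcal AZ,\mathcal AZ'\rangle-\langle Z,Z'\rangle|+|\langle\mathcal AU,\mathcal AZ\rangle|\le C\delta S^2,\qquad\|\mathcal AZ\|\le CS.\tag{15}$$

The residual in $F$ is $\mathcal A(U-P+W)-e$. For far users, $X_k^\natural\Pi(x_k)=-W_k\Pi(x_k)$. It follows that
$$F(w)+\operatorname{err}(x)^2\le C(S^2+\|e\|^2).\tag{16}$$

Along $\xi$, the derivative of the residual is $\mathcal A(U-P-Q)$. Tuples supported on different users are orthogonal. Thus (10), (11) and (15) imply
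$$\mathrm DF[\xi]\ge\|\mathcal AU\|^2+\|P\|_F^2+\sum_{k\ \rm near}(\beta_k^2/4+R_k)-C\delta S^2-C\|e\|S.\tag{17}$$

For the far users we use the identity behind [14, Lemma 7]. Let $\Psi$ be a quadratic map. Put $\Psi_0=\Psi(w-\Delta^{\rm far})$ and $\Psi_1=\Psi(w)-\Psi_0$, and let $\Psi_2$ be the quadratic part of $\Psi$ evaluated at $\Delta^{\rm far}$. Then
$$\Psi(w+t\Delta^{\rm far})=\Psi_0+\Psi_1+t(\Psi_1+\Psi_2)+t^2\Psi_2,$$
and expansion gives
$$\mathcal L\|\Psi\|^2=\|\Psi_2\|^2-3\|\Psi_1\|^2-\operatorname{Re}\langle\Psi_0,4\Psi_1+2\Psi_2\rangle.$$
We apply this in two cases.

- For the residual, $\Psi_0=\mathcal A(U-P)-e$, $\Psi_1=\mathcal AW$ and $\Psi_2=\mathcal AT$.
- For $\beta_k/2$ with $k$ far, $\Psi_0=0$, $\Psi_1=\beta_k/2$ and $\Psi_2=(\|\Delta_k^h\|^2-\|\Delta_k^x\|^2)/2$.

Note that $\|T_k\|_F^2+\frac14(\|\Delta_k^h\|^2-\|\Delta_k^x\|^2)^2=\frac14\|\Delta_k\|^4$. Using (14) and (15), and then (12), we obtain
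$$\begin{aligned}\mathcal LF&\le\sum_{k\ \rm far}\Big(\tfrac14\|\Delta_k\|^4-3\|E_k\|_F^2-\tfrac34\beta_k^2-2R_k\Big)+C\delta S^2+C\|e\|S\\&\le-\sum_{k\ \rm far}\Phi_k+C\delta S^2+C\|e\|S.\end{aligned}\tag{18}$$

Subtract (18) from (17), and take $\delta$ small. The result is
$$\tfrac12S^2\le\mathrm DF[\xi+2\Delta^{\rm far}]-\tfrac12\mathrm D^2F[\Delta^{\rm far},\Delta^{\rm far}]+C\|e\|^2.$$
Both directions have norm at most $C\Lambda(w)$, and $\Delta^{\rm far}$ is horizontal. Together with (16), this proves (1).

Now let $e=0$. By (1), every second-order critical point has $F=0$. By Lemma 3 and (9), the zero set of $F$ is exactly $\mathcal W^\natural$. Conversely, its points are global minimizers and hence second-order critical.

### Step 4: convergence of Algorithm 2

In this step $e=0$, and constants may depend on the instance and the initial point. If the algorithm stops, it stops in $\mathcal W^\natural$, so assume that it does not.

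By Lemma 3, the homogeneous quartic $\|\mathcal A((h_kx_k^*)_k)\|^2+\sum_k\beta_k^2/4$ is positive away from zero. Thus $F$ has compact sublevel sets. All iterates and trial steps lie in a bounded set, on which $\Lambda$ and the first three derivatives of $F$ are bounded.

Suppose that $F$ stays above a positive number along the iterates. By (1), $\|\nabla F\|+\nu$ is then bounded below. A gradient step or a negative curvature step shows that $-\mathcal Q(\xi)\ge c\varrho^2$ for all small $\varrho$.

The Taylor error is $O(\varrho^3)$, so every step with a sufficiently small radius is accepted. The radii are therefore bounded below, and infinitely many steps decrease $F$ by a fixed amount. This contradicts $F\ge0$. Hence $F\to0$, and compactness gives $\Lambda\to0$.

Suppose finally that all $d_k>0$. By (9), the penalty $R$ vanishes near $\mathcal W^\natural$. At $w\in\mathcal W^\natural$,
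$$\tfrac12\mathrm D^2F[\xi,\xi]=\|\mathcal A((\xi_k^hx_k^*+h_k\xi_k^{x*})_k)\|^2+\sum_k\big(\operatorname{Re}\langle h_k,\xi_k^h\rangle-\operatorname{Re}\langle x_k,\xi_k^x\rangle\big)^2.$$
If this vanishes, Lemma 3 gives $\xi_k=(a_kh_k,-\bar a_kx_k)$ for some scalars $a_k$. The second term forces each $a_k$ to be imaginary, so a horizontal $\xi$ must be zero. The Riemannian Hessian is therefore positive definite near the solution.

In that neighborhood, $\|\xi\|\le C\|\nabla F\|\to0$ and $-\mathcal Q(\xi)\ge c\|\xi\|^2$. Eventually every step is accepted, the radius stops decreasing, and $\xi$ is the Riemannian Newton step. Newton's method with a retraction converges locally quadratically to a nondegenerate critical point of a smooth function [18, Theorem 6.3.2]. ∎
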